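# The Price of Synchronization for Information Freshness in Multi-AP WLANs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that coordinates several WiFi access points (APs) can work in frames: it starts a set of transmissions together and waits for the slowest before starting more. Recent work minimizes Age of Information (AoI) within this model. We ask how much freshness the waiting costs, and how much is recovered if $d$ frames may be open at once. We assume reliable channels, arbitrary monotone interference, and uninterrupted fixed-rate transmissions that need at most $\kappa$ slots. For every $\kappa\ge4$ and every $d$, we determine the worst-case ratio to the best asynchronous policy up to absolute constants. It is $\Theta\big(2^d\kappa^{1/(2^{d+1}-2)}\big)$ up to $d^*=\lceil\log_2\log_2\kappa\rceil$, and $\Theta\big(1+\log\kappa/(d-d^*)\big)$ beyond. Thus one, two and three open frames lose factors of order $\kappa^{1/2}$, $\kappa^{1/6}$ and $\kappa^{1/14}$. The lower bound holds even with equal weights and no inter-AP interference. The upper bound converts any asynchronous policy into a $d$-frame policy, with a guarantee for every node.

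## I. Introduction

Dense wireless local area networks (WLANs) carry status updates for monitoring and control, and the usefulness of an update falls as it ages. The time needed to send one varies with its size, the link distance and the interference from neighboring cells. Transmissions that begin together therefore rarely end together.

Rajagopalan, Ni and Tripathi [1] study AoI minimization in this setting. Because the asynchronous control problem is hard to analyze, they let the controller choose a set of nodes and wait until all of them finish. Their guarantees are stated within this frame model. Their simulations show that crediting each delivery when it occurs changes the AoI of their randomized policy very little. This leaves a different comparison open, since an asynchronous controller can also *start* a transmission while others are in progress.

We study **the freshness lost by limiting the number of open frames**. With one open frame we recover the model of [1], and with no limit we obtain all asynchronous policies. We determine the worst-case loss at both ends and everywhere in between.

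**Related Work:** Constant-factor AoI policies are known for unit-length transmissions, at one AP [2] and under general binary interference [3]. For unequal service times on one server, Saurav [4] gives a 3-competitive randomized policy. The blocking caused by long messages was studied in data broadcast by Kenyon and Schabanel [5]. Zhao, Tripathi and Kadota [6] compare randomized AoI policies that may or may not interrupt a large update at one base station. Batches that last as long as their longest job also appear in graph multicoloring [7], [8], where each job runs once and the objective is a completion time. Begunov and Tyurin [9] ask an analogous question about synchronization in distributed optimization.

To our knowledge, none of these works bounds the AoI gap between frames and asynchronous operation, or considers a budget of open frames. We borrow two general ideas. Power-of-two time grids are standard in periodic scheduling and are used for AoI in [10]. Our lower bound squares a density at each level, in the manner of the layered induction of [11].

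The **main contributions** are as follows, under the assumptions of Section II.

- **Tight Tradeoff:** We determine the worst-case loss for all $\kappa\ge4$ and $d\ge1$, up to absolute constants (Theorem 1).
- **Fundamental Limits:** The lower bound covers all adaptive and randomized $d$-frame policies, whether or not their frames are nested (Theorem 2).
- **Stationary Randomized Policies:** The best policy in the randomized class of [1] has worst-case loss $(1+o(1))\sqrt{2\kappa}$. No one-frame policy can guarantee less than $\sqrt\kappa$ (Theorem 3).
- **Nested Frames:** A random pattern of frames that depends only on $\kappa$ and $d$ emulates every asynchronous policy with order-optimal loss (Theorem 4).

Section II defines the model and states the main result. Section III gives the lower bound, Section IV treats a single frame, and Section V gives the matching policy. The longer proofs are in the appendices.

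## II. System Model

There are $K$ APs and $N$ nodes. Each node $i$ belongs to one AP, has weight $w_i>0$, and generates updates at will. A set of nodes is feasible if it contains at most one node per AP. Slot $t=0,1,\dots$ is the interval $[t,t+1)$. Logarithms are to base 2.

### A. Transmission Times

As in [1], channels are reliable and node $i$ needs $\tau_i(S)$ slots when the active set is $S\ni i$.

**Assumption 1.** *For an integer $\kappa\ge4$, all $\tau_i(S)$ lie in $\{1,\dots,\kappa\}\cup\{\infty\}$, and $\tau_i(\{i\})$ is finite. Moreover, $\tau_i(S')\le\tau_i(S)$ whenever $i\in S'\subseteq S$.*

This covers the SINR model of [1], as well as binary conflicts.

A *transmission* $(i,s,f)$ has integer times $0\le s<f$. Node $i$ generates an update at time $s$, sends it throughout $[s,f)$, and delivers it at time $f$. Transmissions at the same AP are disjoint. Let $S(t)$ be the active set in slot $t$. The rate of an update is fixed when it starts, so we require

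$$\tau_i(S(t))\le f-s\qquad\text{for all } s\le t<f. \tag{1}$$

A *policy* is a possibly random collection of transmissions satisfying these conditions. Section V-C considers rates that adapt during a transmission.

### B. Age of Information

The age of node $i$ is $A_i(t)=t-s$, where $s$ is the generation time of its latest update delivered by time $t$. We take $s=0$ if there is no such update.

**Lemma 1.** *Let $u\ge0$ and $\ell\ge1$ be integers. If exactly $n$ transmissions $(i,s,f)$ of node $i$ satisfy $u<s<f\le u+\ell$, then*

$$\sum_{t=u+1}^{u+\ell}A_i(t)\ge\frac{\ell^2}{2(n+1)}+\frac\ell2 .$$

*Proof.* The $n$ start times cut $(u,u+\ell]$ into $n+1$ pieces. On each piece, the age is at least the time since its left endpoint. A piece of length $g$ thus contributes at least $g(g+1)/2$. Sum and apply Cauchy–Schwarz. ∎

### C. Optimization Problem

The transmissions with a common start time form a *frame*, which is *open* until the last of them ends. Let $\Pi_d$ be the class of policies with at most $d$ open frames in every slot.

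The class $\Pi_1$ contains the policies of [1], whether ages reset at the end of the frame or at individual completions. The class $\Pi_\infty$ contains all policies. Define

$$J^\pi=\limsup_{T\to\infty}\frac1{NT}\sum_{t=1}^T\sum_{i=1}^Nw_i\,\mathbb E[A_i(t)],\qquad J_d=\inf_{\pi\in\Pi_d}J^\pi .$$

The *price of synchronization* is

$$\boxed{\rho(\kappa,d)=\sup J_d/J_\infty}$$

where the supremum is over all networks and weights satisfying Assumption 1. Put $d^*=\lceil\log\log\kappa\rceil$ and

$$\Lambda=\Lambda(\kappa,d)=\begin{cases}2^d\,\kappa^{1/(2^{d+1}-2)}, & d\le d^*,\\[4pt] 1+\dfrac{\log\kappa}{d-d^*}, & d>d^*.\end{cases}$$

**Theorem 1.** *There is an absolute constant $c>0$ such that, under Assumption 1 and rule (1), for all $\kappa\ge4$ and $d\ge1$,*

$$c\,\Lambda(\kappa,d)\le\rho(\kappa,d)\le1000\,\Lambda(\kappa,d).$$

*The lower bound holds even for equal weights, one node per AP, and no inter-AP interference.*

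The two inequalities are Corollary 1 and Theorem 4.

## III. Lower Bound

Fix an integer $r$ with $1\le r\le d$ and a power of two $\beta\ge4$. We build a network with one node per AP, constant transmission times $\tau_i$, and weights $w_i=1/\tau_i$.

The nodes form bands $1,\dots,r+1$, from slowest to fastest. Band $h$ has $m_h=2^{r+1-h}$ nodes, and $\hat\tau_h$ denotes its largest transmission time. Band $r+1$ is a single node with time 1. For $h=r,\dots,1$, set

$$\ell_h=\beta^{2^h}\hat\tau_{h+1},$$

and give band $h$ the times $2\ell_h,4\ell_h,\dots,2^{m_h}\ell_h$. Then $N=2^{r+1}-1$, and the largest time is $\hat\tau_1=(2\beta)^{2^{r+1}-2}$.

**Theorem 2.** *This network satisfies*

$$\frac{J_d}{J_\infty}\ge\frac{2^r}{24(d-r)+141/\beta}.$$

*The same bound holds with equal weights if each node $i$ is replaced by $\hat\tau_1/\tau_i$ copies, each at its own AP.*

*Proof.* See Appendix A. ∎

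The idea is as follows. Suppose slower nodes hold $h$ frames open during a fraction $x$ of the time. To keep its age within about $\beta$ times its transmission time, a node of the next band must open a further frame during a fraction of order $x^2/\beta$. The successive fractions are $\beta^{-1},\beta^{-3},\beta^{-7},\dots$. Eventually all $d$ frames are occupied, for periods that are rare but long enough to dominate the age of the fastest node.

**Corollary 1.** *For an absolute constant $c>0$, $\rho(\kappa,d)\ge c\Lambda(\kappa,d)$.*

*Proof.* Let $m=2^{d+1}-2$. Suppose first that $\kappa^{1/m}\ge8$, which implies $d\le d^*$. Take $r=d$ and the largest power of two $\beta$ with $2\beta\le\kappa^{1/m}$. Theorem 2 gives $\rho\ge2^d\beta/141\ge\Lambda/564$.

Now suppose $\kappa^{1/m}<8$, and let $n=\max\{1,d-d^*\}$. Since $2^{d^*}<2\log\kappa$, we have $\Lambda\le1+16\log\kappa/n$. As $\rho\ge1$, we may assume $\kappa\ge64$, and it suffices to show $\rho=\Omega(\log\kappa/n)$.

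Take $\beta=4$ and the largest $r$ with $8^{2^{r+1}-2}\le\kappa$. Then $1\le r<d$ and $\log\kappa<12\cdot2^r$. Hence $d^*\le r+4$ and $d-r\le5n$. Theorem 2 gives $\rho\ge\log\kappa/(1872n)$. ∎

These networks occur in the SINR model of [1], even on one channel. Choose each link distance so that the unrounded time without interference is $\tau_i-1/2$. Then place the APs so far apart that rounding up absorbs the interference.

**Separate controllers.** One way to use $d$ frames is to divide the APs among $d$ one-frame controllers, a division that [1] suggests for scalability. This does not attain Theorem 1.

Take $d+1$ non-interfering APs with times $1,\sigma,\dots,\sigma^d=\kappa$ and weights $1/\tau_i$. Two nodes, with times $\tau$ and $\tau'\ge\sigma\tau$, share a controller. If the slower one completes $GT$ updates by time $T$, Lemma 1 bounds the weighted sum of their average ages below by

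$$\frac{G\tau'^2}{2\tau}+\frac1{2\tau'(G+1/T)}\ge\sqrt\sigma-o(1).$$

Back-to-back asynchronous transmission gives every node a weighted age below $3/2$. A fixed division therefore loses $\Omega(\kappa^{1/(2d)}/d)$.

## IV. Stationary Randomized Policies

For one frame we obtain explicit constants. A stationary randomized policy draws each frame's set $S$ independently from a fixed distribution. All its updates are delivered after $\Delta=\max_{i\in S}\tau_i(S)$ slots. We count the empty set as one idle slot. With $\gamma_i=\Pr(i\in S)$, the average age of node $i$ is [1, Thm. 2]

$$\bar A_i=\frac{\mathbb E\Delta^2}{2\,\mathbb E\Delta}+\frac{\mathbb E\Delta}{\gamma_i}-\frac12. \tag{2}$$

Let $J_{SR}$ be the least cost of such a policy. Let $\rho_{SR}(\kappa)$ be the supremum of $J_{SR}/J_\infty$ under Assumption 1.

**Theorem 3.** *For every $\kappa\ge4$, $\rho(\kappa,1)\ge\sqrt\kappa$ and $\rho_{SR}(\kappa)\ge\sqrt{2\kappa}$. As $\kappa\to\infty$,*

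$$\rho(\kappa,1)\le\rho_{SR}(\kappa)\le(1+o(1))\sqrt{2\kappa}.$$

*Proof.* See Appendix B. ∎

Thus no rule for choosing single frames, including Max-Weight, improves the worst case of the randomized class by more than a factor $\sqrt2+o(1)$. A second open frame reduces the loss to order $\kappa^{1/6}$.

## V. Nested-Frame Policy

We first select a random family of intervals in which frames are permitted. We then run a given asynchronous policy in slow motion and keep the transmissions that fit this family.

### A. Selecting the Frames

Let $L=\lceil\log\kappa\rceil$. A *block* of scale $k\in\{0,\dots,L\}$ is an interval $[a2^k,(a+1)2^k)$ with integer $a\ge0$. Any two blocks are nested or disjoint. Write $b_r=2^{r+1}-1$.

> **Algorithm 1: Mark$(R,r)$**, where $R$ is a block or the whole time axis.
>
> 1. If $r=0$, stop.
> 2. If $R$ is the whole axis, let $m=2^{r+1}-2$ and $\mu=2m\,2^{L/m}$. All blocks are *eligible*.
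> 3. If $R$ is a block of scale $k$, let $\mu=2b_r2^{k/b_r}$. The *eligible* blocks are those $Q\subset R$ with $|Q|\le|R|/\mu$.
> 4. Toss a fresh coin for each eligible block, with heads probability $1/\mu$.
> 5. For each inclusion-maximal block $Q$ showing heads, mark $Q$ and call Mark$(Q,r-1)$.

Run Mark on the whole axis with $r=\min\{d,d^*\}$.

If $\delta=d-d^*>0$, add a second, independent family. Toss another coin for every block, with heads probability $p=\min\{1,\delta/(8L)\}$. Mark a head if fewer than $\delta$ of the blocks properly containing it show heads on these new coins.

By construction, each slot lies in at most $d$ marked blocks.

In the *forward order*, $Q$ precedes $Q'$ if $Q\supsetneq Q'$ or $Q$ lies entirely to the left of $Q'$. The *backward order* replaces "left" by "right". A *list* is a finite set of blocks sorted in either order. A *scan* examines the list in order and stops after the first marked block, or at the end. Let $M$ be the number of blocks examined.

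**Lemma 2.** *Every fixed list satisfies $\mathbb EM\le H:=108\,\Lambda(\kappa,d)$.*

*Proof.* See Appendix C. ∎

### B. Converting an Asynchronous Policy

Let $\pi\in\Pi_\infty$, draw the marks independently of $\pi$, and put $\lambda=\lceil2H\rceil+4$. Give each transmission $(i,s,f)$ of $\pi$ the *window* $[\lambda s,\lambda f)$. A block is *usable* for this transmission if it lies in the window and has length at least $\min\{f-s,\kappa\}$.

The policy $\pi'$ finds the first marked usable block in forward order. Node $i$ sends a fresh update over exactly that block. If there is no such block, the transmission is *dropped*.

**Theorem 4.** *Under Assumption 1 and rule (1), $\pi'\in\Pi_d$. For every node $i$ and integer $T\ge1$,*

$$\frac1{\lambda T}\sum_{t=0}^{\lambda T-1}\mathbb E\,A_i^{\pi'}(t)\le\frac{9\lambda}2\cdot\frac1T\sum_{t=1}^T\mathbb E\,A_i^\pi(t). \tag{3}$$

*In particular, $J^{\pi'}\le1000\,\Lambda J^\pi$.*

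*Proof.* See Appendix D. ∎

The conversion uses neither the weights nor the interference function. It needs only the start and duration of each transmission of $\pi$. It does not compute a good asynchronous policy, but it transfers the performance of any that is available.

### C. Adaptive Rates

Suppose a node can adapt its rate in every slot. For all policies, replace (1) by the requirement that $\tau_i(S(t))$ be finite throughout $[s,f)$ and that

$$\sum_{t=s}^{f-1}\frac1{\tau_i(S(t))}\ge1. \tag{4}$$

**Corollary 2.** *Under this rule, the price of synchronization is $\Omega(\Lambda)$ and $O(\Lambda+\log\kappa)$. It is $\Theta(\Lambda)$ for $d\le d^*$.*

*Proof.* The two rules coincide without interference, so the lower bound is unchanged.

For the upper bound, define the *work* of an interval in a window as the sum of $1/\tau_i(S(\lfloor t/\lambda\rfloor))$ over its slots. Call a block in the window usable if its work is at least 1. The window has work at least $\lambda$, and its blocks of scale $L$ are usable.

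Partition the window into usable single slots and maximal unusable blocks contained in it. Each part has work at most 1. The parent of a maximal unusable block is either usable or not contained in the window. The latter happens at most twice per scale below $L$. If there are $n$ usable blocks, there are therefore at most $2n+2L$ parts, so $\lambda\le2n+2L$.

With $\lambda=\lceil2H\rceil+2L$, each window has at least $H$ usable blocks. Monotonicity gives (4) for $\pi'$, and the rest of Appendix D applies unchanged. Finally, for $d\le d^*$ and $m=2^{d+1}-2$, we have $\Lambda\ge\frac m2\kappa^{1/m}\ge\frac12\log\kappa$. ∎

## VI. Conclusion

Waiting for the slowest transmitter costs a factor of order $\sqrt\kappa$ in worst-case AoI. Each further open frame more than halves the exponent. About $\log\log\kappa$ frames make the loss logarithmic. For fixed-rate transmissions, order $\log\kappa$ frames are necessary and sufficient to make it constant.

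These are worst-case results, and we have not optimized the constants in Theorem 1 or measured the loss in typical deployments. The exact leading constant for one frame remains open, as does the tradeoff for adaptive rates when $d>d^*$.

## Appendix A: Proof of Theorem 2

Back-to-back transmission gives node $i$ average age $(3\tau_i-1)/2$, so $J_\infty\le3/2$.

Fix a sample path of a policy in $\Pi_d$ and a horizon $T$ that is a multiple of $\beta\hat\tau_1$. Put

$$\delta=d-r,\qquad a_i=\frac1{T\tau_i}\sum_{t=1}^TA_i(t),\qquad\theta=\frac{4^r}{\sum_ia_i}.$$

We will prove

$$\theta\le8\delta+47/\beta. \tag{5}$$

**Crowded cells.** Set $\ell_0=T$. For $0\le h\le r$, partition $[0,T)$ into *$h$-cells* of length $\ell_h$. Each partition refines the previous one, and $\ell_h\ge\beta^{2^h}\hat\tau_{h+1}$.

Let $Z_h(t)$ count the frames open throughout the $h$-cell containing slot $t$. Then $Z_0\le Z_1\le\dots\le Z_r\le d$. Call the single 0-cell *crowded*. For $h\ge1$, call an $h$-cell crowded if $Z_h\ge\delta+h$ on it. Let $x_h$ be the fraction of $h$-cells that are crowded, and let $y_h=\sum_{j=h+1}^rx_j$.

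**Fresh nodes must transmit in crowded cells.** Fix $h\in\{0,\dots,r\}$ with $x_h>0$. Call a transmission $(i,s,f)$ of band $h+1$ *inner* if $u<s<f\le u+\ell_h$ for some crowded $h$-cell $[u,u+\ell_h)$. Let $n_i$ count the inner transmissions of node $i$. Put $U_h=\sum_in_i\tau_i/T$, summing over the band.

There are $x_hT/\ell_h$ crowded cells. Lemma 1 and Cauchy–Schwarz over these cells give

$$a_i\ge\frac{x_h^2}{2\,(n_i\tau_i/T+x_h\tau_i/\ell_h)}.$$

The band has $2^{r-h}$ nodes, and their times sum to less than $2\hat\tau_{h+1}$. Cauchy–Schwarz over the band yields

$$\theta\,4^{-h}x_h^2\le2U_h+4x_h\beta^{-2^h}. \tag{6}$$

**Inner transmissions create more crowding.** An inner transmission belongs to a frame that is not counted by $Z_h$ on its cell. For $h=r$ this would be a $(d+1)$-th open frame, so $U_r=0=y_r$.

For $h<r$, group the inner transmissions by start time. Let $\tau$ be the largest transmission time in a group that starts at $s$. The group's times are distinct powers of two, so they sum to less than $2\tau$. Its frame is open on $[s,s+\tau)$. Since $\tau$ is a multiple of $2\ell_{h+1}$, this interval contains complete $(h+1)$-cells of total length at least $\tau-\ell_{h+1}\ge\tau/2$. Different groups belong to different frames. Hence

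$$U_h\le\frac4T\sum_{t\text{ in crowded }h\text{-cells}}\big(Z_{h+1}(t)-Z_h(t)\big).$$

The summand is at most $(Z_{h+1}-\delta-h)^+$ for $h\ge1$, and at most $\delta+(Z_1-\delta)^+$ for $h=0$. Moreover,

$$(Z_{h+1}-\delta-h)^+=\sum_{j=h+1}^r\mathbf 1\{Z_{h+1}\ge\delta+j\}\le\sum_{j=h+1}^r\mathbf 1\{Z_j\ge\delta+j\},$$

and the right side has time average $y_h$. Substituting in (6),

$$\theta\,4^{-h}x_h^2\le8y_h+4x_h\beta^{-2^h}\qquad(1\le h\le r), \tag{7}$$

$$\theta\le8\delta+8y_0+4/\beta. \tag{8}$$

**Solving the inequalities.** Let $\xi_h=4^h\beta^{1-2^h}$. For $h\ge1$ we have $\xi_{h+1}/\xi_h=4\beta^{-2^h}\le1/4$. Thus $\sum_{j>h}\xi_j\le\frac43\xi_{h+1}$ for all $h\ge0$.

If $x_h\le\xi_h$ for every $h\ge1$, then $y_0\le16/(3\beta)$, and (8) gives (5). Otherwise, take the largest $h\ge1$ with $x_h>\xi_h$. Dividing (7) by $x_h^2$ gives

$$\theta\,4^{-h}\le\frac{32}3\,\frac{\xi_{h+1}}{\xi_h^2}+\frac{4\beta^{-2^h}}{\xi_h}=\Big(\frac{128}3+4\Big)\frac{4^{-h}}\beta,$$

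and (5) again follows.

Since $N<2^{r+1}$, inequality (5) gives $\frac1N\sum_ia_i\ge2^{r-1}/(8\delta+47/\beta)$. This holds on every sample path and for arbitrarily large $T$, so it bounds $J_d$. Dividing by $3/2$ proves the first claim.

For the equal-weight network, fix a sample path and $T$. Among the copies of each node, keep one with the least total age and delete the rest. Deletion does not increase the number of open frames, so (5) applies. The sum of the average ages of all copies is at least $\hat\tau_1\sum_ia_i$. Under back-to-back transmission it is at most $\frac32\hat\tau_1N$, with $N$ the original number of nodes. The same ratio follows. ∎

## Appendix B: Proof of Theorem 3

**Lower bounds.** Use non-interfering APs $0,\dots,\kappa$. AP 0 has one node with time 1 and weight 1. AP $j\ge1$ has $n$ nodes, each with time $j$ and weight $2/(\kappa jn^2)$. Round robin at AP $j$ gives average age at most $j(n+2)/2$. Hence $NJ_\infty\le2+2/n$.

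Take a sample path in $\Pi_1$ and truncate its frames at time $T$. Let $G_jT$ count the frames of length at least $j$. No transmission starts strictly inside a frame. By Lemma 1, a frame of length $\ell$ adds at least $1+\dots+\ell$ to the total age at AP 0. The average age there is thus at least $\sum_jjG_j$.

AP $j$ completes at most $G_jT$ updates. By Lemma 1 and Cauchy–Schwarz, its average ages sum to at least $n^2/(2(G_j+n/T))$. The weighted total is therefore at least

$$\sum_{j=1}^\kappa\Big(jG_j+\frac1{\kappa j\,(G_j+n/T)}\Big)\ge2\sqrt\kappa-\frac{n\kappa^2}T .$$

Letting $T\to\infty$ and then $n\to\infty$ gives $\rho(\kappa,1)\ge\sqrt\kappa$.

For a stationary randomized policy, put $G_j=\Pr(\Delta\ge j)/\mathbb E\Delta$. By (2), the age at AP 0 is again at least $\sum_jjG_j$. The probabilities $\gamma_i$ at AP $j$ sum to at most $\Pr(\Delta\ge j)$, so its ages sum to at least $n^2/G_j$. The weighted total is now at least $2\sqrt{2\kappa}$, which gives $\rho_{SR}\ge\sqrt{2\kappa}$.

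**Upper bound.** Let $\pi\in\Pi_\infty$ have finite cost. Along a subsequence of horizons, the expected fraction of slots with active set $S$ converges to a limit $y_S$ for every $S$. Put $q_i=\sum_{S\ni i}y_S/\tau_i(S)\le1$.

Rule (1) implies (4). So along this subsequence, node $i$ completes at most $(q_i+o(1))T$ updates in expectation. Lemma 1 and Jensen's inequality give $q_i>0$ and

$$J^\pi\ge\frac1N\sum_iw_iB_i,\qquad B_i=\frac12+\frac1{2q_i}\ge1 .$$

Let $\Theta\in\{1,\dots,\kappa\}$ have tail $g(j)=\Pr(\Theta\ge j)$, where $g(1)=1$ and

$$g(j)=\frac{\kappa^{-1/4}}j\quad(2\le j\le\sqrt\kappa),\qquad g(j)=\frac{\sqrt{2/\kappa}}j\quad(\sqrt\kappa<j\le\kappa).$$

This is nonincreasing because $\kappa\ge4$. In each frame, draw $S$ from $y$, draw $\Theta$ independently, and schedule $\{i\in S:\tau_i(S)\le\Theta\}$. Monotonicity gives $1\le\Delta\le\Theta$. Consequently,

$$\mathbb E\Delta\le1+\kappa^{-1/4}\ln\kappa,\qquad\frac{\mathbb E\Delta^2}{2\,\mathbb E\Delta}\le\sum_jjg(j)\le V:=1+\kappa^{1/4}+\sqrt{2\kappa}.$$

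Also $\gamma_i=\sum_{S\ni i}y_S\,g(\tau_i(S))$. There are two cases.

If $q_i\ge2/\sqrt\kappa$, then sets with $\tau_i(S)>\sqrt\kappa$ contribute at most $q_i/2$ to $q_i$. Hence $\gamma_i\ge\kappa^{-1/4}q_i/2$, and (2) gives $\bar A_i\le(V+4\kappa^{1/4}\mathbb E\Delta)B_i$.

If $q_i<2/\sqrt\kappa$, then $B_i\ge\sqrt\kappa/4$. Using $\gamma_i\ge\sqrt{2/\kappa}\,q_i$, we get $\bar A_i\le(4V/\sqrt\kappa+\sqrt{2\kappa}\,\mathbb E\Delta)B_i$.

Both factors are at most $(1+o(1))\sqrt{2\kappa}$, uniformly over networks. ∎

## Appendix C: Proof of Lemma 2

First consider only the marks of Algorithm 1. Regard the coins of all possible calls as tossed in advance. Let $F_r(k)$ be the largest value of $\mathbb EM$ under Mark$(R,r)$, over lists of proper sub-blocks of a block $R$ of scale $k$.

**A recursion for one call.** Fix a call with $r\ge1$, parameter $\mu$ and eligible scales $0,\dots,k'$, together with a list of blocks properly inside $R$. If no block is eligible, the sums over scales below are empty.

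For any block $Q$, the list blocks contained in $Q$ are consecutive, and $Q$ is first among them if it is listed. Let $n_Q$ be their number. For $n_Q>0$, let $E_Q$ be the event that the scan reaches them. Whether a block is marked depends only on coins of that block and of blocks containing it. So $E_Q$ is determined by coins of blocks not contained in $Q$.

Every examined block is of one of three types.

1. *It is ineligible.* There are fewer than $2\mu$ such blocks in $R$, and none in the call on the whole axis.

2. *It is eligible, and no block properly containing it shows heads in this call.* The event that a given block is examined and has this type is independent of its own coin. A head ends the scan, so at most one such block shows heads. The expected number of this type is therefore at most $\mu$.

3. *It lies properly inside a block $Q$ marked by this call.* The event $E_Q$, the coin of $Q$, and the recursive call in $Q$ are independent. If $Q$ has scale $j$, its expected contribution is at most $\mu^{-1}\Pr(E_Q)\min\{n_Q,F_{r-1}(j)\}$.

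At a fixed scale $j$, the scan examines all list blocks in every $Q$ that it reaches, except possibly the last. Thus

$$\sum_{Q\text{ of scale }j}\mathbf 1_{E_Q}\min\{n_Q,F_{r-1}(j)\}\le M+F_{r-1}(j).$$

Adding the three types,

$$\mathbb EM\le3\mu+\frac{k'+1}\mu\,\mathbb EM+\frac1\mu\sum_{j=0}^{k'}F_{r-1}(j). \tag{9}$$

We have $(k'+1)/\mu\le1/2$. In a block call this follows from $k'+1\le k\le b_r2^{k/b_r}$. On the whole axis it follows from $L+1\le m2^{L/m}$, since $2^x\ge x+\frac12$ and $m\ge2$.

**Solving the recursion.** We claim that $F_r(k)\le24\,b_r2^{k/b_r}$. For $r=0$ this holds because $R$ has fewer than $2^{k+1}$ sub-blocks.

Assume the claim for $r-1$ and put $b=b_{r-1}$. Since $1-2^{-1/b}\ge1/(2b)$,

$$\sum_{j=0}^{k'}F_{r-1}(j)\le48\,b^2\,2^{k'/b}. \tag{10}$$

In a block call, $b_r=2b+1$ and $2^{k'}\le2^k/\mu\le2^{2bk/b_r}$. So (10) is at most $12b_r^22^{2k/b_r}=3\mu^2$. Then (9) gives $\mathbb EM\le12\mu$, which completes the induction.

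On the whole axis, $k'=L$ and $m=2b$, so the right side of (10) equals $3\mu^2$. Again (9) gives

$$\mathbb EM\le12\mu=24\,m\,2^{L/m},\qquad m=2^{r+1}-2. \tag{11}$$

If $d\le d^*$, take $r=d$. As $2^L<2\kappa$, the bound (11) is at most $48\sqrt2\,\Lambda\le H$.

**The second family.** Let $\delta=d-d^*>0$. For $r=d^*$ we have $L\le m<4\log\kappa$. By (11), the scan length $M_1$ for the first family alone satisfies $\mathbb EM_1\le192\log\kappa$.

Let $M_2$ be the position of the first list block whose additional coin shows heads, or the list length if there is none. Then $\mathbb EM_2\le1/p\le1+8L/\delta$.

Let $\mathcal E$ be the event that this first head exists but is not marked by the second family. Condition on which block it is. At most $L$ blocks properly contain it. Those in the list precede it and show tails, and the coins of the others are unaffected by the conditioning. Using $\delta!\ge(\delta/3)^\delta$,

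$$\Pr(\mathcal E)\le\frac{(Lp)^\delta}{\delta!}\le\Big(\frac38\Big)^\delta\le\frac1{2\delta}.$$

Finally, $M\le M_2+\mathbf 1_{\mathcal E}M_1$, and $\mathcal E$ is independent of $M_1$. Since $L\le\frac32\log\kappa$,

$$\mathbb EM\le1+\frac{12\log\kappa}\delta+\frac{96\log\kappa}\delta\le H. \qquad ∎$$

## Appendix D: Proof of Theorem 4

Condition on the transmissions of $\pi$, so that only the marks are random.

**Feasibility.** Windows at the same AP are disjoint. The active set $S'(t)$ of $\pi'$ is a subset of $S(\lfloor t/\lambda\rfloor)$. If $(i,s,f)$ is assigned the block $Q$, then monotonicity and (1) give, for every slot $t$ in $Q$,

$$\tau_i(S'(t))\le\tau_i(S(\lfloor t/\lambda\rfloor))\le\min\{f-s,\kappa\}\le|Q|.$$

So $\pi'$ satisfies (1). Every transmission occupies a marked block, and a slot lies in at most $d$ marked blocks. Hence $\pi'\in\Pi_d$.

Let $D$ be the least power of two with $D\ge\min\{f-s,\kappa\}$. Then $D\le2^L$ and $D<2(f-s)$. The window contains at least $\lambda(f-s)/D-2\ge H$ blocks of length $D$, and all are usable.

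**Runs of dropped updates.** Fix a node and write $A,A'$ for its ages under $\pi,\pi'$, extended to real times by the same definition. Number its transmissions completed by time $T$ as $(s_n,f_n)$, $1\le n\le n_T$, and set $s_0=f_0=0$. For $1\le m\le n\le n_T$, let $P_{mn}$ be the probability that transmissions $m,\dots,n$ are all dropped.

Scan the usable blocks of transmissions $m,\dots,n_T$ in forward order. Each transmission in an initial run of drops contributes at least $H$ examined blocks. By Lemma 2, the expected length of this run is at most 1. The same argument applies backward from $n$. Therefore

$$\sum_{n\ge m}P_{mn}\le1\quad\text{for each }m,\qquad\sum_{m\le n}P_{mn}\le1\quad\text{for each }n. \tag{12}$$

**Comparing ages.** Suppose $n$ is the latest transmission delivered by $\pi$ at time $t\le T$. Let $n'\le n$ be the latest one that is not dropped, or 0 if there is none. Under $\pi'$, its update is generated no earlier than $\lambda s_{n'}$ and delivered by $\lambda t$. With $u_m=s_m-s_{m-1}$,

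$$\frac{A'(\lambda t)}\lambda\le t-s_{n'}=A(t)+\sum_{m=1}^nu_m\,\mathbf 1\{m,\dots,n\text{ are all dropped}\}.$$

Let $v_n$ be the length of time in $[0,T]$ during which $n$ is the latest delivery under $\pi$. Integrating, and using $u_mv_n\le(u_m^2+v_n^2)/2$ with (12),

$$\frac1{\lambda^2}\,\mathbb E\int_0^{\lambda T}A'\le\int_0^TA+\sum_{m\le n}P_{mn}u_mv_n\le\int_0^TA+\frac12\sum_mu_m^2+\frac12\sum_nv_n^2 .$$

On $[s_{m-1},s_m)$ we have $A(t)\ge t-s_{m-1}$, and on $[f_n,f_n+v_n)$ we have $A(t)\ge t-f_n$. Each of the last two terms is thus at most $\int_0^TA$, so

$$\mathbb E\int_0^{\lambda T}A'\le3\lambda^2\int_0^TA .$$

The integral of an age over slot $t$ equals its value at $t$ plus $1/2$. Also $A(0)=0$ and $A(t)\ge1$ for integers $t\ge1$. Hence

$$\sum_{t=0}^{\lambda T-1}A'(t)\le\int_0^{\lambda T}A',\qquad\int_0^TA\le\frac32\sum_{t=1}^TA(t).$$

Averaging over $\pi$ proves (3). Since $\lambda\le216\Lambda+5\le221\Lambda$, we have $9\lambda/2\le1000\Lambda$. Summing (3) with weights and letting $T\to\infty$ completes the proof. ∎
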